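# Trading Local Samples for Communication in Multi-Agent Systems with Local Decision Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $N$ agents owns a fixed classifier and $n$ examples from a common unknown distribution. Together they must learn the convex combination of their classifiers with least quadratic risk. An input takes $B$ bits, and each classifier is an undisclosed member of a known class of size at most $2^d$. Let $\Lambda=\min\{B,\,Bd/n\}$. We show that, at any fixed accuracy, $O((1+\Lambda)\log N)$ expected bits per agent suffice, given shared randomness and order $\log N$ labels per agent. The algorithm replaces real inputs with synthetic ones, which the agents can designate cheaply because they have seen similar data. It is not computationally efficient. Conversely, if $B\le d$ and $\Lambda\ge C\log^4d$, there is a class for which every interactive point-to-point protocol with expected excess risk at most $10^{-3}$ needs $\Omega(\Lambda/\log^3d)$ bits per agent. In this range, the worst-case tradeoff between local data and communication is thus determined up to logarithmic factors.**

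***Keywords*-distributed learning; aggregation of classifiers; communication complexity; replicability**

## I. Introduction

When several parties have built their own classifiers, a weighted vote can be much better than any one of them. Good weights depend on how the classifiers are correlated, and the obvious way to measure a correlation is to evaluate two classifiers on the same inputs. This accounts for most of the traffic in the gossip algorithm OLGA of Bianchi, Clémençon, Morral and Jakubowicz [1]. There, an agent sends a $B$-bit input to some peers and receives their decisions. The throughput is proportional to $B$, and high-dimensional inputs are singled out in [1] as an obstacle. Federated methods for heterogeneous models often avoid this cost by assuming a public set of representative inputs [2; 3].

Yet all the agents of [1] sample from the same distribution. They may have no example in common, but each knows a good deal about what the others see. We ask how much communication this knowledge can replace.

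Suppose that the classifiers are fixed, that each is described by $d$ bits, and that each agent has $n$ inputs, a few of them labeled. For learning convex weights to a small constant accuracy with shared randomness, the cost per agent is governed by

$$\Lambda=\min\Big\{B,\ \frac{Bd}{n}\Big\}.\tag{1}$$

We prove an upper bound of order $(1+\Lambda)\log N$ for every class of rules. We also prove a lower bound of order $\Lambda/\log^3d$ for a suitable class, with any number of rounds, when $B\le d$ and $\Lambda\ge C\log^4d$. The condition $B\le d$ says that a model is at least as long as one of its inputs.

Up to logarithms, there are then three regimes in the worst case. For $n\le d$, sending inputs is optimal. For $d\le n\le Bd$, the product of communication and local sample size equals the product of input length and model length. For $n\ge Bd$, the cost depends on neither length. In the middle regime every agent already knows, approximately, the correlation of every pair of rules in the class. The remaining cost arises because these approximations differ slightly from one agent to the next.

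Earlier work on the communication cost of learning [4; 5; 6] mostly concerns finding one hypothesis that fits data split among the parties. In the distributed estimation problem of [7], each party holds its own distribution and the function to be averaged is public. Here the distribution is common and the functions are private. The difficulty caused by an imperfectly shared context is studied, in a different model, in [8].

The closest results concern replicability [9], which asks that two runs on independent samples return the same output. Combining private multiplicative weights [10] with the reduction of Bun et al. [11] lets the agents build the same synthetic dataset without communicating, once $n=\tilde O(Bd^2)$. To our knowledge, this and the naive protocols are the best that earlier work gives for our problem. We ask only for agreement on individual points, which lowers the threshold to $Bd$ and yields the whole tradeoff below it. The lower bounds for replicability in [11; 12] assume identical outputs and no communication. Ours allows arbitrary interaction and does not assume that the agents ever evaluate their rules at a common point. Its proof rests on a correlation inequality for phases on a grid, modeled on the energy bound for a particle in a magnetic field.

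Section II sets up the model and Section III presents the algorithm. The main results are stated in Section IV. Section V describes the hard instances and the correlation inequality, and Section VI lists what remains open. All proofs are in the Appendix.

## II. Background

We write $\log$ for the binary logarithm. Entropy $\mathrm{Ent}$ and relative entropy $\mathrm{KL}$ are in nats, and $\mathrm{SKL}(Q,Q')=\mathrm{KL}(Q\|Q')+\mathrm{KL}(Q'\|Q)$. The mean of $f$ under $Q$ is $Qf$. The letter $C$ denotes an absolute constant that may change from line to line.

### A. Objective

Let $B,n\ge1$ and $d,N\ge2$ be integers. All agents know an input space $\mathsf X$ with $|\mathsf X|\le2^B$ and a class $\mathcal H$ of functions $\mathsf X\to\{-1,+1\}$ with $|\mathcal H|\le2^d$. Agent $v\in\{1,\dots,N\}$ owns a fixed rule $h_v\in\mathcal H$, unknown to the others.

A pair $(X,Y)\in\mathsf X\times\{-1,+1\}$ has an unknown law $P$. Each agent draws $n$ independent copies of it, independently of the other agents. It sees all $n$ inputs, denoted $S_v$, and the first $\ell\le n$ labels.

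For $\theta$ in the probability simplex $\Theta\subset\mathbb R^N$, the global classifier is $H(x,\theta)=\sum_v\theta_vh_v(x)$. Its risk is

$$R(\theta)=\tfrac12\,\mathbb E\big[(Y-H(X,\theta))^2\big]=\tfrac12-b^T\theta+\tfrac12\theta^T\Gamma\theta,\tag{2}$$

where $b_v=\mathbb E[Yh_v(X)]$ and $\Gamma_{vv'}=\mathbb E[h_v(X)h_{v'}(X)]$. This is the mixture of experts of [1, Remark 1], with the same quadratic cost and with convex weights.

**Remark 1.** (ON THE LABELS.) *Agent $v$ can estimate $b_v$ alone, and $\Gamma$ does not involve the labels. Our algorithm therefore needs a number of labels that does not depend on $d$, in general far too few to learn a rule of $\mathcal H$ from scratch. Our lower bound allows $\ell=n$.*

### B. Distributed Protocols

Agent 1 acts as coordinator and has a two-way link with every other agent. The agents share a random seed, independent of the data. Each bit sent may depend on everything its sender has seen. As usual in communication complexity, the seed and the earlier bits on a link determine who speaks next on that link, and whether the conversation is over. Rounds and computation are unrestricted.

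At the end, each agent $v$ outputs a weight $\hat\theta_v$, and $\hat\theta$ must lie in $\Theta$. A protocol is *$\varepsilon$-accurate* if

$$\mathbb E\,R(\hat\theta)-\min_{\Theta}R\le\varepsilon$$

for every $P$ and all $h_1,\dots,h_N\in\mathcal H$. We write $\tau_v$ for the expected number of bits on the link of agent $v\ge2$, and $\tau=\sum_{v\ge2}\tau_v$.

At fixed accuracy there are two naive protocols. The coordinator can send $O(\log N)$ of its inputs to everyone, which costs $O(B\log N)$ bits per link. Or the agents can send their rules, which costs about $d$ bits per link.

**Remark 2.** (ON THE NETWORK.) *To bound $\tau_v$ from below, we merge all agents other than $v$ into one player, who may even know $P$ exactly. The bound therefore holds on any network in which the traffic entering and leaving $v$, addresses included, forms a conversation as above.*

## III. The Synthetic Input Algorithm

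Each agent fits a distribution to its own inputs. The coordinator draws points from its fitted distribution and describes them relative to the recipient's. The description is short if the two distributions are close in relative entropy. Empirical distributions are useless for this purpose, since their supports may be disjoint.

Let $\mathcal F=-\mathcal F$ be a family of at most $2^D$ functions $\mathsf X\to[-1,1]$, called *tests*. Let $\delta\in(0,1)$, $\lambda=B/\delta$ and $\beta=D/\delta$. Given a sample $S\in\mathsf X^n$ with empirical distribution $P_S$, and distributions $Q$ on $\mathsf X$ and $\pi$ on $\mathcal F$, set

$$\mathcal L_S(Q,\pi)=\sum_{f\in\mathcal F}\pi(f)\,(Qf-P_Sf)-\frac{\mathrm{Ent}(Q)}{\lambda}+\frac{\mathrm{Ent}(\pi)}{\beta}.\tag{3}$$

This function is continuous, strictly convex in $Q$ and strictly concave in $\pi$. It has a unique saddle point $(Q_S,\pi_S)$, and both components have full support. The distribution $Q_S$ is a regularized maximum entropy estimate in the sense of [13]. The game between data and tests is familiar from private query release [14].

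Suppose now that a sender holds $Q$ and a receiver holds $Q'$, both with full support. The following procedure $\mathrm{Send}(Q,Q')$ is a version of the sampling protocol of Braverman and Rao [15], built on the exponential ranking of [16].

The seed gives every $x\in\mathsf X$ a standard exponential variable $E_x$ and an infinite string of fair bits, all independent. The sender selects $Z=\arg\min_xE_x/Q(x)$. The receiver examines the points in increasing order of $E_x/Q'(x)$. For its $r$-th candidate, it extends the known prefix of the string of $Z$ to length

$$j_r=\lceil2\log r+\log(2/\delta)\rceil,$$

and it accepts the candidate if the candidate's string has this prefix. It replies "continue" or "stop" after each bit. Since $Z$ does not depend on $Q'$, the same point can be sent to every agent.

---

**Algorithm 1** Aggregation on synthetic inputs

**Initialize:** Set $\delta=\varepsilon/16$, $T=\lceil\delta^{-2}\ln(2N^2)\rceil$, $\mathcal F=\{\pm hh':h,h'\in\mathcal H\}$ and $D=2d+1$. Each agent $v$ computes $Q_{S_v}$. It also reports the average $\hat b_v$ of $Yh_v(X)$ over its first $T$ examples.

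**Query:** For $t=1,\dots,T$, with a fresh part of the seed, **do**

- The coordinator selects $Z_t$ and runs $\mathrm{Send}(Q_{S_1},Q_{S_v})$ with each $v\ge2$, who obtains $Z_{t,v}$. Set $Z_{t,1}=Z_t$.
- Agent $v$ returns $A_{t,v}=h_v(Z_{t,v})$.

If $n\le d/\varepsilon^2$, the coordinator instead takes $Z_t$ to be its $t$-th input and sends it in full.

**Aggregate:** The coordinator forms $\hat\Gamma_{vv'}=T^{-1}\sum_tA_{t,v}A_{t,v'}$ and finds a minimizer $\tilde\theta\in\Theta$ of (2) with $(\hat b,\hat\Gamma)$ in place of $(b,\Gamma)$. It draws $T$ independent indices from $\tilde\theta$ and sends each agent $v$ the frequency $\hat\theta_v$ of its index.

---

## IV. Performance Analysis

The first result says that the fitted distribution matches the sample on all tests and changes little when the whole sample is redrawn.

**Theorem 1.** (STABILITY) *For every sample $S$, $\max_{f\in\mathcal F}|Q_Sf-P_Sf|\le2\delta$. If $S$ and $S'$ are independent i.i.d. samples of size $n$ from any one distribution on $\mathsf X$, then*

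$$\mathbb E\,\mathrm{SKL}(Q_S,Q_{S'})\le\frac{4BD}{\delta^2n}.$$

The proof uses the replace-one argument of [17], applied to a saddle point as in [18]. The key observation is that the divergence between the two data players is bounded by the generalization gap of the test player.

**Assumption 1.** *We have $\varepsilon\in(0,1/2]$ and $n\ge\ell\ge T$, with $T$ as in Algorithm 1.*

**Theorem 2.** (UPPER BOUND) *Under Assumption 1, Algorithm 1 is $\varepsilon$-accurate for every $\mathsf X$ and $\mathcal H$ of the given sizes. For every $P$, all rules and every $v\ge2$,*

$$\tau_v\le\frac{C\log N}{\varepsilon^2}\Big(\log\frac1\varepsilon+\min\Big\{B,\frac{Bd}{\varepsilon^2n}\Big\}\Big).$$

In the converse, $C_0$ is a sufficiently large absolute constant and $\Lambda$ is given by (1).

**Assumption 2.** *We have $B\le d$ and $\Lambda\ge C_0\log^4d$.*

**Theorem 3.** (LOWER BOUND) *Under Assumption 2, there are $\mathsf X$ and $\mathcal H$, with $|\mathsf X|\le2^B$ and $|\mathcal H|\le2^d$, such that the following holds for all $N\ge2$, even with $\ell=n$. For every $10^{-3}$-accurate protocol, there are $P$ and $h_1,\dots,h_N\in\mathcal H$ on which*

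$$\tau\ge\frac{(N-1)\,\Lambda}{C_0\log^3d}.$$

Let $\tau^\star$ be the least worst-case value of $\tau$ among $\varepsilon$-accurate protocols, for the hardest pair $(\mathsf X,\mathcal H)$ of the given sizes. The two theorems immediately give the following.

**Corollary 1.** (THE TRADEOFF) *Under Assumptions 1 and 2, with $\varepsilon\le10^{-3}$,*

$$\frac{N\Lambda}{2C_0\log^3d}\ \le\ \tau^\star\ \le\ C\varepsilon^{-4}\,N\Lambda\log N.$$

The theorems also locate the sample size at which agents can produce a common synthetic input in silence. A *$\delta$-generator* for a family $\mathcal F$ is a map from a sample $S\in\mathsf X^n$ and a seed to a point $Z(S)\in\mathsf X$, such that for every input law $P$,

$$\mathbb P\{Z(S)\ne Z(S')\}\le\delta,\qquad\max_{f\in\mathcal F}|\mathbb Ef(Z(S))-Pf|\le\delta.$$

Here $S$ and $S'$ are independent samples from $P$, and both runs use the same seed.

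**Corollary 2.** (REPLICABLE SAMPLING) *Every family of at most $2^D$ functions $\mathsf X\to[-1,1]$ has a $\delta$-generator as soon as $n\ge16B(D+1)/\delta^4$. Conversely, there are absolute constants $\delta_0,C_1>0$ with the following property. If $C_1\log^4d\le B\le d$, then for some family of at most $2^{2d}$ functions on at most $2^B$ points, every $\delta_0$-generator needs $n\ge Bd/(C_1^2\log^4d)$.*

## V. Redundant Agents

Section V of [1] is motivated by agents whose outputs are nearly the same. Our hard instances are of this kind. Outside one special input, all agents use almost the same rule, written in slightly different ways. The network has to check that none of them uses the opposite rule.

Set $J=2^{14}$ and

$$m=\Big\lfloor\frac d{56}\Big\rfloor,\quad k=\Big\lfloor\frac B{4\log d}\Big\rfloor,\quad s=\Big\lceil\frac{3n}m\Big\rceil+\lceil\log(20m)\rceil,\quad W=\lceil4\sqrt s\,\rceil,\quad q=J^2\lceil\sqrt k\,\rceil W.$$

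The input space is $\mathsf X=\{\star\}\cup(\{1,\dots,m\}\times\mathbb Z_q^k)$. We call $i$ the *cluster* of the input $(i,z)$. Let $\mathrm{sq}:\mathbb Z_q\to\{-1,+1\}$ equal $+1$ exactly on $\{0,\dots,q/2-1\}$. The class $\mathcal H$ consists of the functions that take either sign at $\star$ and satisfy

$$h(i,z)=\mathrm{sq}\big(\langle a,z\rangle+\psi_i\big),$$

where $a\in\mathbb Z_q^k$ and each $\psi_i$ is a multiple of $q/J$. A rule thus spends only a constant number of bits on each cluster.

To draw a *redundant instance*, choose independently and uniformly

$$a,u_1,\dots,u_m\in\mathbb Z_q^k,\qquad r_1,\dots,r_m\in\mathbb Z_q,\qquad w_1,\dots,w_N\in\{0,1\}^k.$$

Under $P$, with probability $1/2$ we have $(X,Y)=(\star,+1)$. Otherwise $Y$ is an independent fair sign and $X=(i,u_i+\Delta)$. Here $i$ is uniform, and the integer vector $\Delta$ has independent coordinates, each equal to $j$ with probability proportional to $(W-|j|)_+^2$.

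The rules are given by $h_1(\star)=+1$, by $h_v(\star)=-1$ for $v\ge2$, and by

$$h_v(i,z)=\mathrm{sq}\big(\langle a_v,z\rangle+[\psi_{v,i}]\big),\qquad a_v=a+w_v,\qquad\psi_{v,i}=r_i-\langle a_v,u_i\rangle,\tag{4}$$

where $[\cdot]$ rounds down to a multiple of $q/J$.

Informally, checking the sign of $h_v$ on cluster $i$ requires information about $\langle w_v,u_i\rangle$ modulo $q$. Agent $v$ knows each coordinate of $a$ up to one unit. Its sample leaves a similar uncertainty about each coordinate of $u_i$. So, in each coordinate, the rest of the network holds a vertex of a grid, while $v$ holds no more than an edge through that vertex. We now state an inequality for this situation.

Consider the periodic square grid on $\mathbb Z_q^2$, for any $q\ge4$. A *flag* is a pair $(p,e)$ of a vertex and an incident edge, and $\mu$ is the uniform law on flags. A *connection* is a map $\chi$ from flags to the complex unit circle. Crossing an edge $e$ from $p$ to $p'$ contributes the factor $\chi(p,e)/\chi(p',e)$. The connection has *flux* $\vartheta\in[-\pi,\pi]$ if the product of these factors, counterclockwise around every unit square, is $\exp(\mathrm i\vartheta)$.

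Write $(\mathbf p,\mathbf e)$ for a sequence of $k$ flags. A *rectangle* is an event of the form $\{\mathbf p\in\mathcal A,\ \mathbf e\in\mathcal B\}$. Let $\kappa=1/1536$.

**Theorem 4.** (CORRELATION BOUND) *Let $\chi_1,\dots,\chi_k$ be connections, each having a flux of absolute value at least $\sigma>0$. Let $\mathcal R$ be a disjoint union of at most $2^c$ rectangles, where $\kappa k\sigma/4\le c\le\kappa k/4$. Then*

$$\Big|\mathbb E_{\mu^{\otimes k}}\Big[\mathbb I\{\mathcal R\}\prod_{j=1}^k\chi_j(p_j,e_j)\Big]\Big|\le\exp\Big(-\frac{\kappa^2k^2\sigma^2}{24\,c}\Big).$$

The one-coordinate step is a discrete, weighted analogue of the classical fact that a planar magnetic field forces an energy at least proportional to its strength [19]. The passage to $k$ coordinates uses the chain rule for internal information cost [20]. Bounding a characteristic function coordinate by coordinate against an entropy budget is an idea of Rao and Yehudayoff [21]. They treat inner products of independent vectors, following the work of Chakrabarti and Regev on Gap-Hamming [22]. Here the two inputs are almost equal, and the gain comes from the flux.

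## VI. Conclusion

Unlabeled local data can replace the transmission of inputs when fixed private rules are aggregated. At small constant accuracy, and under Assumptions 1 and 2, the worst-case cost per agent is $\min\{B,Bd/n\}$ up to logarithmic factors.

Three questions remain. The lower bound does not address the dependence on $\varepsilon$. When $B>d$, Theorem 3 applies only with $B$ replaced by $d$, which leaves a gap between $d^2/n$ and $Bd/n$. Finally, Algorithm 1 is a batch method that optimizes over exponentially many variables, whereas OLGA is on-line and cheap. It would be useful to know for which classes the tradeoff can be reached efficiently.

## Appendix - Technical details

### Proof of Theorem 1

Both entropy terms in (3), taken without their signs, lie in $[0,\delta]$. If $\pi_f$ is the point mass at $f$, the saddle point property gives

$$Q_Sf-P_Sf-\delta\le\mathcal L_S(Q_S,\pi_f)\le\mathcal L_S(Q_S,\pi_S)\le\mathcal L_S(P_S,\pi_S)\le\delta.$$

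Since $\mathcal F=-\mathcal F$, the first claim follows.

Put $f_S=\sum_f\pi_S(f)f$. By the Gibbs variational principle,

$$Q_S(x)\propto\exp(-\lambda f_S(x)),\qquad\pi_S(f)\propto\exp\big(\beta(Q_Sf-P_Sf)\big).$$

Normalizing constants cancel in $\mathrm{SKL}$. Hence, for any two samples,

$$\mathrm{SKL}(Q_S,Q_{S'})=-\lambda\,(Q_S-Q_{S'})(f_S-f_{S'}),$$

$$\mathrm{SKL}(\pi_S,\pi_{S'})=\beta\,(Q_S-Q_{S'}-P_S+P_{S'})(f_S-f_{S'}).$$

Combining these identities gives

$$\frac{\mathrm{SKL}(Q_S,Q_{S'})}\lambda+\frac{\mathrm{SKL}(\pi_S,\pi_{S'})}\beta=(P_{S'}-P_S)(f_S-f_{S'}).\tag{5}$$

Suppose first that $S$ and $S'$ differ in one entry. The right side of (5) is at most $(2/n)\|\pi_S-\pi_{S'}\|_1$. By Pinsker's inequality, the left side is at least $\|\pi_S-\pi_{S'}\|_1^2/\beta$. Therefore

$$\|f_S-f_{S'}\|_\infty\le\|\pi_S-\pi_{S'}\|_1\le2\beta/n.\tag{6}$$

Now let $S=(X_i)$ and $S'=(X_i')$ be independent, and let $S^i$ be $S$ with $X_i$ replaced by $X_i'$. Exchanging $X_i$ and $X_i'$ shows that $\mathbb Ef_S(X_i')=\mathbb Ef_{S^i}(X_i)$. By symmetry and (6), the right side of (5) has mean

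$$2\,\mathbb E[(P_{S'}-P_S)f_S]=\frac2n\sum_i\mathbb E[f_{S^i}(X_i)-f_S(X_i)]\le\frac{4\beta}n.$$

Thus $\mathbb E\,\mathrm{SKL}(Q_S,Q_{S'})\le4\lambda\beta/n$. ∎

### Proof of Theorem 2

The next lemma collects known facts [15; 16; 23]. We prove it for completeness.

**Lemma 1.** *In $\mathrm{Send}(Q,Q')$, the point $Z$ has law $Q$, and the receiver accepts a wrong point with probability at most $\delta$. The expected number of bits is at most $6\,\mathrm{KL}(Q\|Q')+2\log(2/\delta)+6$. The receiver's first candidate differs from $Z$ with probability at most $\|Q-Q'\|_1$.*

*Proof.* By standard properties of exponential variables, $Z$ has law $Q$, and $U=E_Z/Q(Z)$ is standard exponential and independent of $Z$. Given $Z=x$ and $U$, each $E_{x'}-UQ(x')$ with $x'\ne x$ is standard exponential. So $x'$ precedes $x$ in the receiver's order with conditional probability at most $UQ(x)Q'(x')/Q'(x)$.

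The rank $K$ of $Z$ therefore satisfies $\mathbb E[K\mid Z=x]\le1+Q(x)/Q'(x)$. Two applications of Jensen's inequality give

$$\mathbb E\ln K\le\mathrm{KL}(Q\|Q')+\sum_xQ(x)\ln\Big(1+\frac{Q'(x)}{Q(x)}\Big)\le\mathrm{KL}(Q\|Q')+\ln2.$$

At most $2j_K$ bits are exchanged, which gives the cost. The error probability is at most $\sum_r2^{-j_r}\le(\delta/2)\sum_rr^{-2}\le\delta$. Finally,

$$\mathbb P\{Z=x,K=1\}=\Big(\sum_{x'}\max\Big\{\frac{Q(x')}{Q(x)},\frac{Q'(x')}{Q'(x)}\Big\}\Big)^{-1}\ge\frac{\min\{Q(x),Q'(x)\}}{\sum_{x'}\max\{Q(x'),Q'(x')\}}.$$

With $t=\|Q-Q'\|_1/2$, summing over $x$ gives $\mathbb P\{K=1\}\ge(1-t)/(1+t)\ge1-2t$. ∎

*Cost.* The numbers $\hat b_v$ and $\hat\theta_v$ take $\lceil\log(T+1)\rceil$ bits each. If $n\le d/\varepsilon^2$, each query costs $B+1$ bits. Otherwise Lemma 1 and Theorem 1 bound its expected cost by $C(\log(1/\varepsilon)+Bd/(\varepsilon^2n))$. This proves the bound on $\tau_v$.

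*Accuracy.* We use the maximal form of Hoeffding's inequality. Given at most $N^2$ averages, each of at least $T$ independent variables in $[-1,1]$, the expected largest deviation from the mean is at most $\sqrt{2\ln(2N^2)/T}\le\sqrt2\,\delta$. In particular, $\mathbb E\|\hat b-b\|_\infty\le\sqrt2\,\delta$.

When synthetic inputs are used, the largest entrywise error of $\hat\Gamma$ has four sources.

1. Replacing $P$ by $P_{S_1}$ contributes at most $\sqrt2\,\delta$ in expectation.
2. Replacing $P_{S_1}$ by $Q_{S_1}$ contributes at most $2\delta$, by Theorem 1.
3. Replacing $Q_{S_1}$ by the points $Z_t$ contributes at most $\sqrt2\,\delta$ in expectation.
4. Decoding errors contribute at most $4\max_vF_v$, where $F_v=T^{-1}\sum_t\mathbb I\{Z_{t,v}\ne Z_t\}$. Given the samples, the terms of $F_v$ are independent, lie in $[0,1]$ and have mean at most $\delta$. Hence $\mathbb E\max_vF_v\le\delta+\delta/\sqrt2$.

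The total is at most $12\delta$. When real inputs are sent, the error is at most $\sqrt2\,\delta$. By (2),

$$\mathbb ER(\tilde\theta)-\min_\Theta R\le2\,\mathbb E\|\hat b-b\|_\infty+\mathbb E\max_{v,v'}|\hat\Gamma_{vv'}-\Gamma_{vv'}|\le15\delta.\tag{7}$$

Given $\tilde\theta$, the variable $H(x,\hat\theta)$ has mean $H(x,\tilde\theta)$ and variance at most $1/T$. The last step of the algorithm thus adds at most $1/(2T)\le\delta$ to the expected risk. ∎

### Proof of Theorem 3

We use the construction of Section V and Theorem 4, which is proved below.

*Parameters.* Assumption 2 forces $d\ge C_0$ and $n\le d^2$. Hence $s\le C(n/d+\log d)\le Cd$. Also $16J^4ks\le q^2\le100J^4ks$, so $q\le d^2$ when $C_0$ is large. Then $k\log q\le B/2$, and

$$|\mathsf X|\le d\,2^{B/2}\le2^B,\qquad|\mathcal H|\le2q^kJ^m\le2^{1+d/2+d/4}\le2^d.$$

Set

$$\sigma=\frac{2\pi}q,\qquad c=\frac{\kappa^2k^2\sigma^2}{24\ln(20mq)}.$$

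The bounds on $q$ and $s$ give

$$k\ge k^2\sigma^2\ge\frac k{Cs}\ge\frac{\Lambda}{C\log^2d},\qquad\ln(20mq)\le3\log d.$$

It follows that $c\le\kappa k/4$ and $c\ge\Lambda/(C\log^3d)$. The condition $c\ge\kappa k\sigma/4$ is equivalent to $k\sigma\ge6\ln(20mq)/\kappa$, and this holds by Assumption 2 when $C_0$ is large. So Theorem 4 applies with these values, and its bound equals $1/(20mq)$.

Fix a $10^{-3}$-accurate protocol and an agent $v\ge2$. We show that the average of $\tau_v$ over redundant instances exceeds $c/10$. Summing over $v$ then proves the theorem.

For $\zeta\in\{0,q/2\}^m$, let $\mathbb P_\zeta$ describe the following experiment. Draw a redundant instance, replace $\psi_{v,i}$ by $\psi_{v,i}+\zeta_i$ for every $i$, and run the protocol. Write $\zeta^\star=(q/2,\dots,q/2)$. Since $q/2$ is a multiple of $q/J$, the shift $\zeta^\star$ reverses the sign of $h_v$ on every cluster.

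**Lemma 2.** *We have $\mathbb P_0\{\hat\theta_v\ge1/8\}\le0.2$ and $\mathbb P_{\zeta^\star}\{\hat\theta_v<1/8\}\le0.1$.*

*Proof.* Let $g(i,z)=\mathrm{sq}(\langle a,z-u_i\rangle+r_i)$. For the rules (4), define

$$\varrho=\max_{v'}P\{h_{v'}(X)\ne g(X)\mid X\ne\star\}.$$

The arguments of $\mathrm{sq}$ in $h_{v'}$ and in $g$ differ by $\langle w_{v'},\Delta\rangle$, plus a rounding error of size at most $q/J$. For every $w\in\{0,1\}^k$, the variable $\langle w,\Delta\rangle$ is centered with variance at most $kW^2\le q^2/J^4$. Its size thus exceeds $q/J$ with probability at most $J^{-2}$.

Outside that event, disagreement requires the argument of $g$ to be a residue $j$ such that $\mathrm{sq}$ is not constant on $\{j-2q/J,\dots,j+2q/J\}$. There are $8q/J$ such residues, and this condition does not involve $v'$. Averaging over the uniform $r_i$ gives $\mathbb E\varrho\le8/J+J^{-2}\le10^{-3}$.

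Direct computation shows that

$$R(\theta)=(1-\theta_1)^2+\tfrac14+\tfrac14\,\mathbb E[H(X,\theta)^2\mid X\ne\star].$$

Replacing each rule on the clusters by $g$, or by $-g$ if it is reversed, changes this by at most $\varrho$, uniformly in $\theta$. The resulting risks for $\zeta=0$ and $\zeta=\zeta^\star$ are

$$R_0(\theta)=\tfrac12+(1-\theta_1)^2\ge\tfrac12+\theta_v^2,$$

$$R_1(\theta)=\tfrac14+(1-\theta_1)^2+\tfrac14(1-2\theta_v)^2\ge\tfrac38+2\big(\theta_v-\tfrac14\big)^2.$$

Their minima on $\Theta$ are $1/2$ and $3/8$. In each experiment, the expected excess of the corresponding function is at most $10^{-3}+2\,\mathbb E\varrho\le0.003$. Markov's inequality bounds the two probabilities by $64\times0.003$ and $32\times0.003$. ∎

Let $\mathcal E$ be the event that the link of $v$ carries at most $c$ bits, that $\hat\theta_v<1/8$, and that no cluster contains more than $s$ examples of $v$.

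**Lemma 3.** *If $\zeta$ and $\zeta'$ differ in a single coordinate $i$, then $|\mathbb P_\zeta(\mathcal E)-\mathbb P_{\zeta'}(\mathcal E)|\le1/(10m)$.*

*Proof. Step 1: reserves.* For each cluster $i'$, give agent $v$ a reserve of $s$ independent copies of $u_{i'}+\Delta$. Draw the labels and cluster indices of its $n$ examples separately, and let each example other than $\star$ use the next vector of its reserve. If a reserve is too small, $\mathcal E$ fails by definition. This way of sampling does not change the probability of $\mathcal E$.

*Step 2: flags.* For $u\in\mathbb Z_q$, let $L_u$ be the law on $\mathbb Z_q^s$ of $s$ independent copies of $u+\Delta_1$. We have $\sum_j(W-|j|)_+^2\ge2W^3/3$, so

$$\sum_j\Big(\sqrt{\mathbb P\{\Delta_1=j\}}-\sqrt{\mathbb P\{\Delta_1=j-1\}}\Big)^2\le\frac{2W}{2W^3/3}\le\frac3{16s}.$$

The Hellinger affinity of $L_u$ and $L_{u+1}$ is then at least $(1-3/(32s))^s\ge29/32$. Their total variation distance is at most $\sqrt{1-(29/32)^2}\le1/2$.

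Let $L_u^+$ be $\min\{L_u,L_{u+1}\}$, normalized to have mass one. Both $L_u^+$ and $L_{u-1}^+$ are at most $2L_u$. Hence there is a probability distribution $L_u^0$ such that

$$L_u=\tfrac12L_u^0+\tfrac14L_u^++\tfrac14L_{u-1}^+.\tag{8}$$

For $j\le k$, let $p_j\in\mathbb Z_q^2$ be the pair formed by the $j$-th coordinates of $a$ and $u_i$. Let $e_j$ be an independent uniform choice among the four edges at $p_j$. Then $(\mathbf p,\mathbf e)$ has law $\mu^{\otimes k}$. Generate the $j$-th coordinates of $a_v$ and of the reserve of cluster $i$ from $e_j$ and fresh coins, as follows.

- If $e_j=\{(x,u),(x+1,u)\}$, the coordinate of $a_v$ is $x+1$, and the $s$ reserve coordinates are drawn from $L_u^0$.
- If $e_j=\{(x,u),(x,u+1)\}$, the coordinate of $a_v$ is $x+w_j^*$ for a fair bit $w_j^*$, and the reserve coordinates are drawn from $L_u^+$.

Given $p_j=(x,u)$, the $j$-th coordinate of $w_v=a_v-a$ is a fair bit in each of three cases: the edge is horizontal, it points up, or it points down. By (8), this bit is independent of the reserve coordinates, and those have law $L_u$. So the construction has the correct joint law.

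*Step 3: rectangles.* Put $\phi=r_i-\langle a,u_i\rangle$, which is uniform and independent of $(\mathbf p,\mathbf e)$. The shifted phase of agent $v$ on cluster $i$ is

$$\psi=\phi-\langle w_v,u_i\rangle+\zeta_i.$$

Condition on all the remaining randomness:

- the seed and the coins of Step 2;
- $u_{i'}$, $r_{i'}$ and the reserves, for $i'\ne i$;
- the vectors $w_{v'}$ and the noise vectors of the agents $v'\ne v$;
- all labels and cluster indices.

These variables are independent of $(\mathbf p,\mathbf e,\phi)$. The rules and samples of the other agents, and $P$ itself, are now functions of $(\mathbf p,\phi)$. The rule and sample of $v$ are functions of $(\mathbf e,\psi)$. These functions are the same for $\zeta$ and $\zeta'$.

For fixed values of $\phi$ and $\psi$, each complete transcript on the link of $v$ occurs on a rectangle in $(\mathbf p,\mathbf e)$. At most $2^c$ complete transcripts have length at most $c$, since they are prefix-free. Given the transcript, the other conditions in $\mathcal E$ depend only on $\mathbf e$. Thus $\mathcal E$ corresponds to a disjoint union $\mathcal R_{\phi,\psi}$ of at most $2^c$ rectangles.

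*Step 4: Fourier expansion.* Let $\omega=\exp(2\pi\mathrm i/q)$. Expanding the constraint on $\psi$ in characters, the conditional probability of $\mathcal E$ is

$$\frac1{q^2}\sum_{\phi,\psi\in\mathbb Z_q}\ \sum_{t=0}^{q-1}\omega^{t(\psi-\phi-\zeta_i)}\,\mathbb E_{\mu^{\otimes k}}\Big[\mathbb I\{\mathcal R_{\phi,\psi}\}\,\omega^{t\langle w_v,u_i\rangle}\Big].\tag{9}$$

We have $\omega^{t\langle w_v,u_i\rangle}=\prod_j\chi_j(p_j,e_j)$ with $\chi_j=\omega^{twu}$. Here $u$ is the second coordinate of $p_j$, and $w\in\{0,1\}$ is determined by the flag as in Step 2.

Go counterclockwise around the square with lower left corner $(x,u)$. The four sides contribute

$$\omega^{tu},\qquad\omega^{-tw_j^*},\qquad\omega^{-t(u+1)},\qquad\omega^{tw_j^*},$$

with product $\omega^{-t}$. For $t\ne0$, each $\chi_j$ therefore has a flux of absolute value at least $\sigma$. Theorem 4 bounds the expectation in (9) by $1/(20mq)$. The term $t=0$ does not depend on $\zeta_i$. So changing $\zeta_i$ changes (9) by at most $2q/(20mq)$. ∎

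We can now conclude. The number of examples of $v$ in a given cluster is binomial with mean $n/(2m)\le s/6$. It exceeds $s$ with probability at most $(3n/(2ms))^s\le2^{-s}\le1/(20m)$.

Suppose that the average of $\tau_v$ over redundant instances is at most $c/10$. Markov's inequality and Lemma 2 give

$$\mathbb P_0(\mathcal E)\ge1-0.1-0.2-0.05=0.65,\qquad\mathbb P_{\zeta^\star}(\mathcal E)\le0.1.$$

But $m$ applications of Lemma 3 show that these probabilities differ by at most $0.1$, a contradiction. ∎

### Proof of Theorem 4

For a law $\nu$ on flags, define

$$I(\nu)=\big(\ln4-\mathrm{Ent}_\nu(e\mid p)\big)+\big(\ln2-\mathrm{Ent}_\nu(p\mid e)\big).$$

**Lemma 4.** *Let $\chi$ have flux $\vartheta$ with $|\vartheta|\ge\sigma>0$. For every law $\nu$ on flags and every $\eta\in[\sigma,1]$,*

$$\mathbb E_\nu[1-\mathrm{Re}\,\chi]+\eta^2I(\nu)\ge\kappa\sigma\eta.$$

*Proof.* Write $\gamma=\mathbb E_\nu[1-\mathrm{Re}\,\chi]$ and $I=I(\nu)$. If $I\ge1/512$, the claim follows from $\eta\ge\sigma$. So assume $I<1/512$. After conjugating $\chi$ if necessary, assume also that $\vartheta>0$.

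Let $\rho=\sqrt\nu$, and call two flags *adjacent* if they share their vertex or their edge. The two terms of $I$ are the relative entropies of $\nu$ with respect to the laws $\nu(p)/4$ and $\nu(e)/2$ on flags. We use two elementary inequalities:

$$\mathrm{KL}(\nu\|\nu')\ge\sum\big(\sqrt\nu-\sqrt{\nu'}\big)^2,\qquad\sum_{j<j'\le r}(x_j-x_{j'})^2\le r\sum_{j\le r}(x_j-x)^2\quad(x\in\mathbb R).$$

With $r=4$ at vertices and $r=2$ at edges, they give

$$\sum_{\{\alpha,\alpha'\}\text{ adjacent}}\big(\rho(\alpha)-\rho(\alpha')\big)^2\le4I.\tag{10}$$

The four edges of a unit square $\square$ carry eight flags, which form a cycle of adjacent flags. Let $\rho_\square$ be the minimum of $\rho$ on this cycle, and put

$$V=\sum_\square\sum_{\alpha\in\square}\big(\rho(\alpha)-\rho_\square\big)^2.$$

Each flag of the cycle is at most four steps from a minimizer, and each adjacent pair lies in at most two squares. By Cauchy–Schwarz and (10),

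$$V\le8\cdot4\cdot2\cdot4I=256\,I<\tfrac12.$$

Every flag lies in exactly two squares, so $2=\sum_\square\sum_{\alpha\in\square}\rho(\alpha)^2\le16\sum_\square\rho_\square^2+2V$. Hence

$$\sum_\square\rho_\square^2\ge\frac1{16}.\tag{11}$$

Write $\chi=\exp(\mathrm i\xi)$ with $\xi\in(-\pi,\pi]$. Since $1-\cos\xi\ge2\xi^2/\pi^2$, we have $\mathbb E_\nu\xi^2\le5\gamma$.

Let $\Phi_\square=\sum_{\alpha\in\square}\pm\xi(\alpha)$, with sign $+$ at the tail and $-$ at the head of each counterclockwise edge. Then $\Phi_\square\equiv\vartheta$ modulo $2\pi$. If $\Phi_\square\ne\vartheta$, then $|\Phi_\square|\ge\pi$, and so

$$\vartheta-\Phi_\square\le2|\Phi_\square|\le\frac2\pi\Phi_\square^2\le\frac{16}\pi\sum_{\alpha\in\square}\xi(\alpha)^2.$$

In all cases, therefore,

$$\sigma\le\Phi_\square+6\sum_{\alpha\in\square}\xi(\alpha)^2.\tag{12}$$

A flag $\alpha$ has opposite signs in the two squares $\square_\alpha$ and $\square_\alpha'$ that contain it. Both $\rho_{\square_\alpha}$ and $\rho_{\square'_\alpha}$ are at most $\rho(\alpha)$, which also gives $\sum_\alpha(\rho_{\square_\alpha}-\rho_{\square_\alpha'})^2\le V$. Consequently,

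$$\sum_\square\rho_\square^2\,\Phi_\square\le\sum_\alpha|\xi(\alpha)|\cdot2\rho(\alpha)\,\big|\rho_{\square_\alpha}-\rho_{\square_\alpha'}\big|\le2\sqrt{5\gamma V}\le72\sqrt{\gamma I}.$$

Multiply (12) by $\rho_\square^2$ and sum over squares. With (11), this gives

$$\frac\sigma{16}\le72\sqrt{\gamma I}+12\,\mathbb E_\nu\xi^2\le72\sqrt{\gamma I}+60\gamma.$$

Finally, multiply by $\eta\le1$ and use $2\eta\sqrt{\gamma I}\le\gamma+\eta^2I$. We obtain $\sigma\eta/16\le96(\gamma+\eta^2I)$. ∎

**Lemma 5.** *Let $\chi_1,\dots,\chi_k$ be as in Theorem 4. For every rectangle $\mathcal A\times\mathcal B$ and every $\eta\in[\sigma,1]$,*

$$\Big|\mathbb E_{\mu^{\otimes k}}\Big[\mathbb I\{\mathcal A\times\mathcal B\}\prod_j\chi_j\Big]\Big|^{1+2\eta^2}\le\mu^{\otimes k}(\mathcal A\times\mathcal B)\,\exp(-\kappa k\sigma\eta).$$

*Proof.* We average out the edges one at a time. Let $G_0(\mathbf e)=\mathbb I\{\mathbf e\in\mathcal B\}$, and for $j=1,\dots,k$ define

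$$G_j(p_{\le j},e_{>j})=\frac14\sum_{e_j\ni p_j}\chi_j(p_j,e_j)\,G_{j-1}(p_{<j},e_{\ge j}),\qquad\bar G_j(p_{\le j},e_{>j})=\frac14\sum_{e_j\ni p_j}\big|G_{j-1}(p_{<j},e_{\ge j})\big|.$$

The modulus of the expectation in the lemma is at most $M=\mathbb E[\mathbb I\{\mathbf p\in\mathcal A\}|G_k(\mathbf p)|]$. We may assume that $M>0$.

Define a law $\nu$ on sequences of flags as follows. Draw $\mathbf p$ with density $\mathbb I\{\mathbf p\in\mathcal A\}|G_k|/M$ relative to the uniform law. Then, for $j=k,\dots,1$, draw $e_j\ni p_j$ with probability $|G_{j-1}|/(4\bar G_j)$.

On the support of $\nu$, all $G_j$ are nonzero and $t_j=|G_j|/\bar G_j$ lies in $(0,1]$. There,

$$\frac{d\nu}{d\mu^{\otimes k}}=\frac{\mathbb I\{\mathcal A\times\mathcal B\}}M\prod_jt_j.$$

Hence $\mathrm{KL}(\nu\|\mu^{\otimes k})\le\ln(1/M)$. Moreover, by Jensen's inequality,

$$\sum_j\mathbb E_\nu[1-t_j]\le\mathbb E_\nu\ln\prod_jt_j^{-1}\le\ln\frac{\mu^{\otimes k}(\mathcal A\times\mathcal B)}M.\tag{13}$$

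Fix $j$ and a value $z$ of $(p_{<j},e_{>j})$ with positive probability. Let $\nu_{j,z}$ be the conditional law of $(p_j,e_j)$. Given $z$, the function $G_j$ depends only on the vertex $p_j$, and $G_{j-1}$ depends only on the edge $e_j$. Write $\mathrm{ph}(x)=x/|x|$, with $\mathrm{ph}(0)=1$, and consider the connection

$$\tilde\chi=\chi_j\,\frac{\mathrm{ph}(G_{j-1})}{\mathrm{ph}(G_j)}.$$

It has the same flux as $\chi_j$, because vertex and edge factors cancel around a square.

Under $\nu$, the law of $e_j$ given $(\mathbf p,e_{>j})$ depends only on $(p_j,z)$. It follows that $\mathbb E_{\nu_{j,z}}[\tilde\chi\mid p_j]=t_j$. Applying Lemma 4 to $\tilde\chi$ and averaging over $z$ gives

$$\mathbb E_\nu[1-t_j]+\eta^2\,\mathbb E_zI(\nu_{j,z})\ge\kappa\sigma\eta.\tag{14}$$

By the chain rule, and since conditioning reduces entropy,

$$\sum_j\mathrm{Ent}_\nu(e_j\mid p_{\le j},e_{>j})\ge\mathrm{Ent}_\nu(\mathbf e\mid\mathbf p),\qquad\sum_j\mathrm{Ent}_\nu(p_j\mid p_{<j},e_{\ge j})\ge\mathrm{Ent}_\nu(\mathbf p\mid\mathbf e).$$

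By the chain rule for relative entropy, both $k\ln4-\mathrm{Ent}_\nu(\mathbf e\mid\mathbf p)$ and $k\ln2-\mathrm{Ent}_\nu(\mathbf p\mid\mathbf e)$ are at most $\mathrm{KL}(\nu\|\mu^{\otimes k})$. Thus $\sum_j\mathbb E_zI(\nu_{j,z})\le2\ln(1/M)$. Summing (14) over $j$ and using (13), we get

$$\ln\frac{\mu^{\otimes k}(\mathcal A\times\mathcal B)}M+2\eta^2\ln\frac1M\ge\kappa k\sigma\eta,$$

which implies the claim. ∎

To prove Theorem 4, take $\eta=\kappa k\sigma/(4c)$. The assumption on $c$ says exactly that $\eta\in[\sigma,1]$. There are at most $2^c$ rectangles, and their probabilities sum to at most one. By Hölder's inequality and Lemma 5, the modulus in Theorem 4 is at most

$$\exp\Big(\frac{2\eta^2c-\kappa k\sigma\eta}{1+2\eta^2}\Big)\le\exp\Big(-\frac{\kappa k\sigma\eta}6\Big)=\exp\Big(-\frac{\kappa^2k^2\sigma^2}{24\,c}\Big).\qquad∎$$

### Proof of Corollary 2

For the first claim, apply Theorem 1 to $\mathcal F\cup(-\mathcal F)$ with parameter $\delta/2$, and let $Z(S)=\arg\min_xE_x/Q_S(x)$. Since $\mathbb EP_Sf=Pf$, the bias on each test is at most $\delta$. By Lemma 1 and Pinsker's inequality,

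$$\mathbb P\{Z(S)\ne Z(S')\}\le\mathbb E\|Q_S-Q_{S'}\|_1\le\sqrt{\frac{16B(D+1)}{\delta^2n}}\le\delta.$$

For the converse, let $\delta_0$ and $T$ be the values of $\delta$ and $T$ in Algorithm 1 for $N=2$ and $\varepsilon=10^{-3}$. Put $C_1=4TC_0$ and $n_0=\lfloor Bd/(C_1\log^4d)\rfloor$, so that $n_0\ge d\ge T$. Assumption 2 holds for the sample size $n_0$. Theorem 3 then gives a class $\mathcal H$ for which two agents need at least $4T$ bits. Let $\mathcal F=\{hh':h,h'\in\mathcal H\}$.

Suppose that $\mathcal F$ has a $\delta_0$-generator using at most $n_0/T$ samples. Each agent runs it on $T$ disjoint batches, with $T$ independent shared seeds, and uses the outputs as its points $Z_{t,v}$ in Algorithm 1.

The products $A_{t,1}A_{t,2}$ are independent, and their mean is within $3\delta_0$ of $\Gamma_{12}$. Hence $\mathbb E|\hat\Gamma_{12}-\Gamma_{12}|\le3\delta_0+T^{-1/2}\le4\delta_0$, while the diagonal entries are exact. So (7) holds and the protocol is $10^{-3}$-accurate. It uses at most $T+2\lceil\log(T+1)\rceil\le3T$ bits, a contradiction. The generator therefore needs more than $n_0/T\ge Bd/(C_1^2\log^4d)$ samples. ∎
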